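\documentclass[10pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Est}{\operatorname{Est}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}

\title{Data Reconstruction from Deep ReLU Networks:\\
Identifiability and Polynomial-Time Recovery from the Final Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing guarantees for reconstructing training data from trained weights need polynomial activations, one-dimensional inputs, a model that is linear in its parameters, or knowledge of the initialization. We prove guarantees for ReLU networks of any depth, trained for any length of time, when only the final weights are released. The training inputs may be any $n$ unit vectors in $\R^d$ that lie in a cone and are separated by a constant margin, and $n$ may exceed $d$. First, under gradient flow from a Gaussian initialization, a first layer of polynomial width determines the inputs exactly, at all times after a short initial interval. This holds even for datasets whose KKT points reveal only the class means. Second, after stochastic gradient descent from the He initialization, a polynomial-time algorithm recovers every input to accuracy $\epsilon$, once the first layer has width $\widetilde O(d/\epsilon)\,\mathrm{poly}(n)$. Both results come from the neurons that fire on no training sample, which outline the data and keep their directions for the rest of training.
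\end{abstract}

\section{Introduction}

A trained neural network retains information about its individual training examples, so releasing the weights may release the data. \citet{haim2022} made this concrete by extracting training images from the weights of a ReLU classifier. They invert the Karush--Kuhn--Tucker (KKT) conditions of a maximum-margin problem, which homogeneous networks satisfy in the limit of gradient flow \citep{lyu2020,ji2020}. \citet{shen2026} divided the missing theory into an identifiability question and an optimization question. For the first they gave a sufficient rank condition in two-layer polynomial networks. For the second they gave a method that reaches approximate second-order stationary points. We take up both questions for deep ReLU networks.

\medskip
\textit{Question 1. Identifiability: Do the final weights determine the training set when the initialization is unknown?}
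\medskip

The KKT conditions cannot answer this in general, since neurons may collapse to a few directions in the limit. Following the dynamics of a deep network for an unbounded time is also out of reach. We instead use a part of the network whose dynamics are trivial. A first-layer neuron that fires on no training sample receives no gradient. Such neurons lie in a polyhedral cone whose facet normals are the training inputs. We show that gradient flow deposits many neurons exactly on each facet, and that nothing the other neurons do later can make a different dataset explain the weights.

\medskip
\textit{Question 2. Computation: Can the training set be found in polynomial time?}
\medskip

Under the usual zero initialization of the biases, the neurons that never fired can be recognized, because their biases are still zero. They are Gaussian vectors conditioned to lie in the cone. Reconstruction then amounts to finding the $n$ facets of a high-dimensional cone from interior samples. We find them one at a time, using moment tensors of order $O(\log n)$ that are never written out in full.

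Our contributions are as follows. Here $\gamma$ is the separation margin of Definition~\ref{def:sep}.
\begin{itemize}
\item We prove that the first layer of a ReLU network of polynomial width, trained by gradient flow, determines every training input exactly (Theorem~\ref{thm:exact}). The theorem covers datasets that no KKT point identifies (Proposition~\ref{prop:kkt}).
\item We give an algorithm that recovers every training input to accuracy $\epsilon$ from a network trained by SGD, with any depth, any labels, any number of steps and almost any step size (Theorem~\ref{thm:main}). It needs first-layer width $\widetilde O(d/\epsilon)\,n^{O(1/\gamma^5)}$, and its running time is polynomial in this quantity.
\item We show that attacks based on the neurons that never fire need width $d\,n^{\Omega(1/\gamma^2)}$ (Proposition~\ref{prop:lower}). For datasets that are not separated, we prove approximate and partial identifiability (Theorem~\ref{thm:silent}).
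\end{itemize}
To our knowledge, Theorem~\ref{thm:main} is the first polynomial-time guarantee for reconstructing multivariate training data from the final weights alone of a network trained in all its layers.

\section{Related Work}

\textbf{Dataset reconstruction.}
\citet{buzaglo2023} extend the attack of \citet{haim2022} to several classes and to weight decay. The identifiability theorem of \citet{shen2026} concerns exact KKT points of two-layer networks with activation of degree $\alpha\ge3$. It requires linearly independent samples and a neuron Gram matrix of rank $\binom{d+\alpha-2}{\alpha-1}$. For two-layer ReLU networks, \citet{smorodinsky2024} prove partial reconstruction in one dimension and membership inference in high dimension, and \citet{refael2025} show that the KKT equations have many solutions. Other guarantees hold at infinite width with known initialization \citep{loo2024} or for random features \citep{iurada2025,tansley2026a}. Most recently, \citet{tansley2026b} prove identifiability at any depth for analytic activations, at exact stationary points of a loss that penalizes the distance to known reference weights. Some of these results need far fewer neurons than ours. The multivariate ones do not give an efficient attack on an ordinarily trained ReLU network.

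\textbf{Leakage through sparse activations.}
\citet{wang2023} recover a batch from one gradient by tensor decomposition. \citet{melis2019} observe that the rows of an embedding layer left untouched by an update reveal which words are absent. Neurons that fire on a single sample are used to attack gradients by \citet{boenisch2023} and \citet{diana2025}, and the latter relate them to the convex hull of the batch. \citet{feng2024} plant neurons that record one sample and then switch off. These attackers observe gradients or choose the initial weights, and ours does neither. That gradient flow drives neurons onto the boundaries of activation regions is known from work on training dynamics \citep{maennel2018,boursier2022}.

\textbf{Polytopes and implicit moments.}
Polynomial regression learns an intersection of $n$ halfspaces under the Gaussian distribution to constant error in time $d^{O(\log n)}$ \citep{klivans2008}. To reach polynomial time we compress moment tensors one order at a time. This device is due to \citet{liu2022}, and \citet{diakonikolas2024} developed it for general positive combinations of rank-one tensors. The moments of a polyhedral cone do not have that form. What we add is a shift and a peeling scheme that reduce them to it, and a convex program that keeps errors from accumulating.

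\section{Problem Setup}

\textbf{Data.}
The training inputs form a nonempty set $X=\{x_i\}$ of at most $n$ unit vectors in $\R^d$, where $n\ge2$. The labels $y_i$ are arbitrary. We fix a public unit vector $u$ and write
\[
v(x)=\ip{u}{x}\,x-u .
\]
For a unit vector $x$, the vector $v(x)$ is orthogonal to $x$ and has norm at most one.

\begin{definition}\label{def:sep}
For $\gamma\in(0,1)$, the set $X$ is $\gamma$-separated if $\ip{u}{x_i}\ge\gamma$ for all $i$ and $\ip{v(x_i)}{x_l}\le-\gamma$ for all $l\ne i$.
\end{definition}

In a $\gamma$-separated set, each sample is at distance at least $\gamma$ from the line through any other. Writing $x_i\propto u+\xi_i$ with $\xi_i\perp u$, the second condition is a margin version of $\ip{\xi_i}{\xi_l}<\|\xi_i\|^2$, which is typical of high-dimensional data \citep{gorban2017}. Two examples are the following.
\begin{itemize}
\item Let $\xi_i$ be arbitrary unit vectors at pairwise distance at least $\delta$. Append a bias coordinate, $x_i=(\xi_i,1)/\sqrt2$, and let $u$ be that coordinate. Then $X$ is $\delta^2/6$-separated.
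\item Normalize $n\le e^{cd}$ uniform points of $[0,1]^d$, and let $u\propto(1,\dots,1)$. By Hoeffding's inequality they are $1/5$-separated with high probability.
\end{itemize}
Throughout, $c,C>0$ are absolute constants that may change between occurrences.

\textbf{Networks.}
The network $\Phi(\theta;x)$ is fully connected, has activation $\sigma(t)=\max(t,0)$, and has at least two weight layers. The first hidden layer has $m$ neurons, and the other widths are arbitrary. Neuron $j$ has incoming weights $w_j\in\R^d$, bias $b_j$ and outgoing weights $a_j\in\R^{m_2}$. We consider two standard initializations.
\begin{itemize}
\item[(I1)] The weights are independent centered Gaussians whose variance depends only on the layer. The biases start at zero and are trained \citep{he2015}.
\item[(I2)] The weights are as in (I1), except that the entries of the $a_j$ are uniform on $\{\pm c_0\}$, as in \citet{du2019}. There are no biases other than those given by a constant input coordinate. With two layers, the output is scalar.
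\end{itemize}

\textbf{Training.}
The loss $\ell(\cdot,y)$ is real analytic, and its Hessian at the origin is positive semidefinite and nonzero. The logistic, exponential, square and softmax cross-entropy losses all qualify. Given batches $I_s$ chosen independently of the initialization, let $\cL_s(\theta)=\sum_{i\in I_s}\ell(\Phi(\theta;x_i),y_i)$. By SGD we mean
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\rho_t\theta_t-\eta\sum_{s\le t}\alpha_{ts}\nabla\cL_s(\theta_s),\qquad t=0,\dots,T-1,
\end{equation}
with fixed $\rho_t>0$, $\alpha_{ts}\ge0$, $\alpha_{tt}>0$ and the convention $\sigma'(0)=0$. This includes step-size schedules, momentum and decoupled weight decay. We put $\bar\rho_t=\rho_0\cdots\rho_{t-1}$.

A sample is \emph{seen} if it belongs to the batch at some step at which every hidden layer above the first has a unit active on it. With two layers, this means only that the sample is used. With full batches, every sample is seen at step $0$, except with probability at most $n\sum 2^{-m'}$, where the sum is over the hidden widths $m'$.

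\textbf{Attacker.}
The attacker receives the final weights and knows $n$, $\gamma$ and $u$. Under (I2) the attacker also knows the scalar $\bar\rho_Tc_0$. The initial weights, the labels, the batches and the exact number of samples are unknown.

\section{Identifiability of ReLU Networks}

We begin with KKT points, where identifiability can fail at every width. We then turn to the weights at a finite time, first through the neurons that never fire and then through those that training switches off.

\subsection{KKT points}

Consider $\Phi(\theta;x)=\sum_ja_j\sigma(\ip{w_j}{x})$ and the problem of minimizing $\|\theta\|^2/2$ subject to $y_i\Phi(\theta;x_i)\ge1$. The following is an instance of the collapse on orthogonally separable data found by \citet{phuong2021}.

\begin{proposition}\label{prop:kkt}
Let $n\ge4$ be even and $d\ge2n+2$. There are two labeled $1/8$-separated sets $X,X'$ of $n$ points that have the same KKT points at every width, although $\|x-x'\|\ge1/2$ for all $x\in X$ and $x'\in X'$.
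\end{proposition}

\begin{proof}
Take balanced labels $y_i=\pm1$, orthonormal vectors $u,e,\xi_1,\dots,\xi_n$, and $x_i=u/2+y_ie/\sqrt2+\xi_i/2$. Distinct samples have inner product $3/4$ within a class and $-1/4$ across classes, so $X$ is $1/8$-separated.

Stationarity gives $w_j=a_j\sum_i\lambda_iy_i\sigma'_{ij}x_i$, with $\lambda_i\ge0$ and subgradients $\sigma'_{ij}\in[0,1]$. Since $y_iy_l\ip{x_i}{x_l}>0$, a nonzero $w_j$ satisfies $a_jy_l\ip{w_j}{x_l}>0$ for every $l$. It therefore fires on exactly one class and equals $|a_j|\sum_i\lambda_ix_i$, summed over that class. Within a class, the margin of $x_l$ is thus a positive constant times $3\sum_i\lambda_i+\lambda_l$. The largest multiplier has margin one and all margins are at least one, so the multipliers of the class are equal. Hence every $w_j$ is a multiple of a class mean.

Let $O$ be an orthogonal map that fixes $u$, $e$ and the class means $\bar\xi_\pm$, and sends the vectors $\xi_i-\bar\xi_{y_i}$ into the orthogonal complement of $u,e,\xi_1,\dots,\xi_n$. It fixes every neuron of every KKT point, so $X'=OX$ has the same KKT points. Finally, $\ip{O\xi_i}{\xi_l}\le2/n\le1/2$, which gives the distance bound.
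\end{proof}

\subsection{Silent neurons}

Define the cone
\[
P=P(X)=\{w:\ip{w}{x_i}\le0\text{ for all }i\}.
\]
Neuron $j$ is \emph{silent} if $w_j(0)\in P$, and $D$ denotes the set of silent neurons. Their gradients vanish at every step, so \eqref{eq:sgd} only multiplies their parameters by $\bar\rho_T$. They can be recognized after training.

\begin{lemma}\label{lem:tag}
Suppose $\ip{u}{x_i}>0$ for all $i$. For almost every $\eta>0$, the following holds almost surely on the event that all samples are seen. Under (I1), $j\in D$ if and only if $b_j(T)=0$. Under (I2), $j\in D$ if and only if $\|a_j(T)\|=\bar\rho_Tc_0\sqrt{m_2}$.
\end{lemma}

The attacker now replaces the norm of each silent neuron by an independent $\chi_d$ variable. Since $P$ is a cone, the result has the law of
\begin{equation}\label{eq:view}
(j,w_j)_{j\in D},\qquad w_1,\dots,w_m\text{ independent }N(0,I_d),\qquad D=\{j:w_j\in P\}.
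\end{equation}
The depth, the labels and the training time no longer appear. A natural reconstruction objective is
\[
R(x)=\max_{j\in D}\sigma(\ip{w_j}{x}),
\]
with $R=0$ if $D$ is empty. It is convex, involves one candidate at a time, and vanishes on $X$.

\begin{theorem}\label{thm:silent}
Let $\epsilon\in(0,1)$. In the model \eqref{eq:view}, each of the following holds with probability at least $1-1/(3n)$. The set $X$ need not be separated.
\begin{itemize}
\item[(a)] Suppose $X$ lies on the sphere $\mathcal S=\{x:\|x\|=1,\ \ip{u}{x}=\beta\}$ with $\beta\in(0,1)$, and $m\ge d\,n^{C/(\beta\epsilon)^2}$. Then every zero of $R$ on $\mathcal S$ is within $\epsilon$ of a training input.
\item[(b)] Suppose $m\ge d\,n^{C/\gamma^2}\epsilon^{-1}\log(2/\epsilon)$. Let $x_i$ be any sample and $v\perp x_i$ any vector with $\|v\|\le1$ and $\ip{v}{x_l}\le-\gamma$ for all $l\ne i$. Write $x_\perp$ for the component of $x$ orthogonal to $x_i$. Then
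\[
\|x\|\le2\ \text{ and }\ \ip{v}{x}\ge-\tfrac\gamma2\|x_\perp\|
\quad\Longrightarrow\quad
\|x_\perp\|\le\max\{\epsilon,R(x)\}.
\]
\end{itemize}
\end{theorem}

Part (a) applies to every set of unit vectors with a bias coordinate appended. Part (b) says that a sample which stands out from the others is pinned down at rate $\widetilde O(1/m)$, however the others are arranged. The proofs are in Appendix~\ref{app:ident}.

\subsection{Exact identifiability under gradient flow}

We now let all initial parameters be Gaussian, so that Lemma~\ref{lem:tag} is unavailable. Let the $w_j(0)$ and $a_j(0)$ be independent standard Gaussian vectors, with any first-layer bias given by a constant input coordinate. The first layer sends
\[
z_i=\frac1{\omega m}\sum_{j=1}^ma_j\,\sigma(\ip{w_j}{x_i})\in\R^{m_2},\qquad \omega\in[m^{-1/2},1],
\]
to the rest of the network, whose parameters we call $\phi$. The training loss is a function $\cL(z,\phi)$. With $\Delta_i=\nabla_{z_i}\cL$, gradient flow reads
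\begin{equation}\label{eq:flow}
\dot w_j=-\omega\sum_i\ip{a_j}{\Delta_i}\sigma'_{ij}x_i,\qquad
\dot a_j=-\omega\sum_i\sigma(\ip{w_j}{x_i})\Delta_i,\qquad
\dot\phi=-\nabla_\phi\cL .
\end{equation}
The value $\omega=m^{-1/2}$ gives the neural tangent scaling and $\omega=1$ the mean-field scaling. We allow any absolutely continuous solution and any subgradients, with one convention: a vector $w_j$ that reaches $P$ stays where it is. This is the continuous-time form of $\sigma'(0)=0$.

We need each sample to contribute a gradient at the start. For $\Lambda\ge1$, call the start \emph{$\Lambda$-regular} if $\|\Delta_i(0)\|\ge1/\Lambda$ for all $i$, and if on the ball of radius $1/\Lambda$ around $(z(0),\phi(0))$ the function $\cL$ is $C^1$ with
\[
\|\nabla\cL\|\le\Lambda,\qquad \|\Delta_i-\Delta_i(0)\|\le\frac{\|\Delta_i(0)\|}{8\sqrt{m_2}}\quad\text{for all }i .
\]
This concerns only the initialization. A point near which $\cL$ is $C^1$, and at which no $\Delta_i$ vanishes, has a neighborhood on which it holds for some $\Lambda$. That $\Lambda$ depends on the function $\cL$ and the point, and not on $m$. For two layers and the logistic loss, $\max_i|z_i(0)|=O(\sqrt{\log n})$ with high probability, and then $\Lambda=n^C$ suffices.

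\begin{theorem}\label{thm:exact}
There is a map $\mathrm{Dec}$, depending only on $n,\gamma,u$, with the following property. Let $X$ be $\gamma$-separated, let $t_0\in(0,1]$, and let
\[
m\ge(d\,m_2\Lambda/t_0)^C\,n^{C/\gamma^4}.
\]
Outside an event of probability $1/n$, every solution of \eqref{eq:flow} with a $\Lambda$-regular start satisfies
\[
\mathrm{Dec}\big(w_1(t),\dots,w_m(t)\big)=X\qquad\text{for all }t\ge t_0 .
\]
\end{theorem}

\begin{proof}[Proof sketch]
\emph{Step 1.} Two different separated datasets cannot both have many neurons on their facets and only generic neurons inside their cones. The reason is that a sizable part of a facet of one cone lies in the interior of the other.

\emph{Step 2.} The true dataset has both properties. No neuron can enter the interior of $P$, so the neurons there are still Gaussian. A neuron that barely fires on $x_i$ alone, and is pushed downward, lands exactly on $x_i^\perp$ and stays there. Appendix~\ref{app:exact} gives the full proof.
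\end{proof}

\section{The Facet Peeling Algorithm}

The decoder above is an exhaustive search, and minimizing $R$ over a sphere is a nonconvex problem. We now give an efficient algorithm in the model \eqref{eq:view}.

\subsection{From silent neurons to moment tensors}

Let $g,g'$ be independent $N(0,I_d)$ vectors. The normalized Hermite tensors are
\[
H_k(g)=\frac{1}{\sqrt{k!}}\,\E_{g'}(g+\mathrm ig')^{\otimes k}.
\]
Let $\widehat X$ be the set of samples found so far and let $\widehat P=P(\widehat X)$. For a shift $B>0$, define
\begin{equation}\label{eq:moments}
M_k=\E\big[\psi(g)H_k(g)\big],\qquad \psi(g)=\one_{\widehat P}(g-Bu)-\one_P(g-Bu).
\end{equation}
When $B$ is a large multiple of $\sqrt{\log n}$, the vector $g-Bu$ rarely leaves $P$, and when it does it nearly always crosses a single facet. Consequently $M_k$ is close to a positive combination of the tensors $x_i^{\otimes k}$ over the samples not yet found.

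Importance sampling gives access to the shifted Gaussian at a cost $e^{O(B^2)}$, which is polynomial in $n$. For a matrix $Q$ with orthonormal rows acting on $(\R^d)^{\otimes k}$, put
\[
Y(w)=\frac{\chi(w)}{\sqrt{k!}}\operatorname{Re}\big[Q(w+Bu+\mathrm ig')^{\otimes k}\big],\qquad
\chi(w)=e^{-B\ip{u}{w}-B^2/2}\,\one\{\ip{u}{w}\ge-5B\},
\]
with a fresh $g'$ at each evaluation. Our estimate $\Est_k(Q)$ of $QM_k$ is the average of $\one_{\widehat P}(w)Y(w)$ over $m_0$ simulated standard Gaussians, minus the average of $\one_P(w_j)Y(w_j)$ over an unused block of $m_0$ neurons. Neurons that are not silent contribute zero, so their weights are not needed.

\subsection{Algorithm}

Each round finds one new sample in two phases.
\begin{itemize}
\item \emph{Phase I (tensor search):} build maps $Q_k$ with at most $n$ rows that nearly preserve the dominant tensors $x_i^{\otimes k}$. At order $K$ these tensors are almost orthogonal, and a random contraction isolates one of them.
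\item \emph{Phase II (convex refinement):} turn this rough estimate into an accurate one using $R$.
\end{itemize}

\textbf{Parameters.} We set
\begin{gather*}
s=\frac1{12n^4},\qquad \zeta=\gamma^2s^6,\qquad r=\frac{200}{\gamma^2},\qquad
K=\Big\lceil\frac2{\gamma^2}\log\frac{4n^2}\zeta\Big\rceil,\qquad
\kappa=\frac{\zeta}{18n^3Kr^{K+1}},\\
B=\frac{10}\gamma\sqrt{\log(1/\kappa)},\qquad m_0=\lceil d\,e^{CB^2}\rceil,\qquad
\epsilon_0=\min\{\epsilon,e^{-10B^2}\},\qquad \epsilon'=\frac{\gamma\epsilon_0}{16}.
\end{gather*}
For a symmetric matrix $A$, the rows of $\operatorname{Top}(A)$ are orthonormal eigenvectors for its $n$ largest eigenvalues, or for all of them if there are fewer than $n$. Algorithm~\ref{alg} states the procedure.

\begin{algorithm}[ht]
\caption{Facet Peeling}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} the silent neurons \eqref{eq:view} and $n,\gamma,u,\epsilon$.
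\State Reserve a block of neurons of the size required by Theorem~\ref{thm:silent}(b) for accuracy $\epsilon_0/4$. Define $R$ from this block, and set $\widehat X=\emptyset$.
\While{$|\widehat X|<n$ and $\Est_0(1)>e^{-B^2}/2$}
\State \textbf{Phase I: Tensor search.}
\State $Q_1\gets\operatorname{Top}\big(\Est_2(I_d\otimes I_d)\big)$.
\For{$k=1,\dots,K-1$}
\State $U_k\gets\operatorname{Top}\big(\Est_{2k+2}((Q_k\otimes Q_1)^{\otimes2})\big)$, and let $Q_{k+1}=U_k(Q_k\otimes Q_1)$ implicitly.
\EndFor
\State $\widehat\cT\gets\Est_{2K+1}(Q_K\otimes Q_K\otimes Q_1)$, with its third mode mapped to $\R^d$ by $Q_1^\top$.
\State Draw $z\sim N(0,I_d)$. Let $\hat e$ be a unit eigenvector of $\widehat\cT(\cdot,\cdot,z)$ of largest absolute eigenvalue.
\State $\tilde x\gets\widehat\cT(\hat e,\hat e,\cdot)/\|\widehat\cT(\hat e,\hat e,\cdot)\|$.
\State \textbf{Phase II: Convex refinement.}
\State Minimize $5R(x)/\epsilon'-\ip{v(\tilde x)}{x}$ over $\{x:\ip{\tilde x}{x}=1,\ \|x\|\le2\}$ to additive error $\epsilon'$.
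\State Add $x/\|x\|$ to $\widehat X$.
\EndWhile
\State \textbf{Output:} $\widehat X$.
\end{algorithmic}
\end{algorithm}

\subsection{Recovery Analysis}

We measure running time in arithmetic operations on reals, with Gaussian sampling and symmetric eigendecomposition as polynomial-time primitives. The following is our main result.

\begin{theorem}\label{thm:main}
Let $X$ be $\gamma$-separated, let $\epsilon\in(0,1)$, and let
\[
m\ge d\,n^{C/\gamma^5}\,\epsilon^{-1}\log(2/\epsilon).
\]
In the model \eqref{eq:view}, with probability at least $1-1/n$, Algorithm~\ref{alg} returns $|X|$ vectors that can be ordered so that $\|\hat x_i-x_i\|\le\epsilon$ for every $i$. Its expected running time is polynomial in $d$, $1/\epsilon$ and $n^{1/\gamma^5}$.

Consequently, let a ReLU network of any depth and first-layer width $m$ be initialized by (I1) or (I2), and trained by \eqref{eq:sgd} for any number of steps. For almost every $\eta$, the same guarantee holds for an attacker who has only the final weights, with failure probability at most $1/n+\Pr(\text{some sample is not seen})$.
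\end{theorem}

\begin{proof}[Proof sketch]
\emph{Phase I.} Let $p$ be the largest probability with which $g-Bu$ crosses a facet not yet found. By separation, it crosses such a facet together with a second one with probability $O(n^2p\,e^{-\gamma^2B^2/8})$. Hypercontractivity transfers this gain to all Hermite moments of order $O(K)$. The compressed tensor is then close to an orthogonally decomposable one, and $\tilde x$ lands within $\gamma/100$ of a new sample.

\emph{Phase II.} Theorem~\ref{thm:silent}(b) improves the error to $\epsilon_0$. At this accuracy the known facets cancel in \eqref{eq:moments}, and the more distant ones become visible in later rounds. Appendix~\ref{app:alg} gives the full proof.
\end{proof}

For any attack based on silent neurons, the width must be linear in $d$ and the exponent of $n$ must grow polynomially in $1/\gamma$.

\begin{proposition}\label{prop:lower}
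Let $\gamma\le1/4$, let $n$ be large enough in terms of $\gamma$, and let $d\ge2n$. Suppose an estimator that sees the initial weights and the set $D$ recovers every $\gamma$-separated dataset to accuracy $1/5$ with probability at least $1/2$. Then $m\ge c\,d\,n^{1/(64\gamma^2)}$.
\end{proposition}

\textbf{Remark.}
Theorem~\ref{thm:main} recovers all samples, including those far from the margin and those used in a single early batch. Further training on a subset of the data does not remove them. The attack also tolerates rounding: as long as $D$ is read correctly, logarithmically many significant bits per weight suffice (Appendix~\ref{app:precision}).

\section{Discussion}

We have shown that wide ReLU networks of any depth determine their training inputs, and that after standard training these inputs can be computed in polynomial time. Proposition~\ref{prop:kkt} explains why the proofs leave the KKT framework. At this level of generality, the data may survive only in a part of the weights that vanishes in the normalized limit.

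The results have limits. The exponents are large, so we make no claim about networks of ordinary width, and we do not explain the experiments of \citet{haim2022}. Mean-subtracted inputs without a constant coordinate do not lie in a cone and are not covered. A model owner can defeat Algorithm~\ref{alg} by deleting the neurons that never fire. Optimizers such as AdamW also preserve the silent neurons, but we prove Lemma~\ref{lem:tag} only for SGD. It remains open whether the exact decoder of Theorem~\ref{thm:exact} can be made efficient, and whether polynomial time is possible without separation.

\appendix

\section{Proofs for Identifiability}\label{app:ident}

\subsection{Preliminaries}

Write $\Psi(t)=\Pr(G>t)$ for $G\sim N(0,1)$. We use the \emph{net theorem} \citep{haussler1987,blumer1989}. For a class of sets of VC dimension at most $N$, a sample of $Cq^{-1}\big(N\log(2/q)+\log(1/\delta)\big)$ independent points meets every set of probability at least $q$, except with probability $\delta$. Halfspaces in $\R^d$ have VC dimension $d+1$, and intersections of $n$ of them have VC dimension $O(nd\log 2n)$ \citep{blumer1989}. Intersecting a class with a fixed set does not increase its VC dimension.

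\begin{lemma}\label{lem:mass}
Let $V$ be a subspace, $\nu\in(0,1]$, and $v\in V$ with $\|v\|\le2$. Let $f_1,f_2,\dots$ be at most $2n$ vectors in $V$ with $\|f_l\|\le1$ and $\ip{v}{f_l}\le-\nu$. Optionally, let $f_0\in V$ be a unit vector with $\ip{v}{f_0}\ge0$. Then a standard Gaussian vector $w'$ in $V$ satisfies
\[
\ip{w'}{f_l}\le-1\quad(l\ge1),\qquad \ip{w'}{f_0}>2
\]
with probability at least $n^{-C/\nu^2}$.
\end{lemma}

\begin{proof}
Let $t=(1+\sqrt{2\log(200n)})/\nu$. Under $N(tv,I_V)$, the condition on $f_0$ has probability at least $\Psi(2)>0.02$. Each other condition fails with probability at most $e^{-(t\nu-1)^2/2}=1/(200n)$. So the event has probability at least $0.01$ under this law. The likelihood ratio against $N(0,I_V)$ has second moment $e^{t^2\|v\|^2}$. By Cauchy--Schwarz, the standard Gaussian probability is at least $10^{-4}e^{-4t^2}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tag}}

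Condition on the batches and, under (I2), on the initial signs. The remaining initial weights, which we call free, have a joint density. Let $F=b_j(T)$ under (I1), and $F=\|a_j(T)\|^2-\bar\rho_T^2\|a_j(0)\|^2$ under (I2). If $j\in D$, then $F=0$.

Suppose $j\notin D$, so that neuron $j$ initially fires on some $x_i$. Consider a step at which $x_i$ is seen. If all earlier gradients in $(w_j,b_j)$ vanished, then $j$ still fires on $x_i$ at this step. Otherwise an earlier gradient reached $j$. In both cases, for some step and some sample in its batch, a path of active units leads from $j$ to the output.

There are finitely many activation patterns over all steps, samples and units. Fix one that contains such a path, and run \eqref{eq:sgd} with each ReLU replaced by multiplication by its prescribed gate in $\{0,1\}$. Then $F$ becomes a real analytic function of the free weights and $\eta$, defined on the whole space. It agrees with the true $F$ whenever training follows this pattern. We show that it is not identically zero.

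Unrolling \eqref{eq:sgd} gives
\[
\theta_T=\bar\rho_T\theta_0-\eta\sum_{s<T}\mu_s\nabla\cL_s(\bar\rho_s\theta_0)+O(\eta^2),\qquad \mu_s>0 .
\]
Take $w_j(0)=\tau u$, and set the other first-layer weights to zero. At the parameters $\bar\rho_s\theta_0$, the output on $x_i$ with the gates of step $s$ is $\bar\rho_s\tau\ip{u}{x_i}J_{si}$. Here $J_{si}$ is the derivative of the output in the preactivation of neuron $j$, and it does not depend on $\tau$. Define
\[
G_{si}(\tau)=\big\langle\nabla\ell\big(\bar\rho_s\tau\ip{u}{x_i}J_{si},y_i\big),J_{si}\big\rangle,
\qquad\text{so that}\qquad
G_{si}'(0)=\bar\rho_s\ip{u}{x_i}\,J_{si}^\top\nabla^2\ell(0,y_i)J_{si}\ge0 .
\]
Let the free weights above the first layer be supported on the active path. By the choice of the last layer, we can make $G'_{si}(0)>0$ for the step and sample of that path. Under (I2) with two layers this is automatic, because $J_{si}$ is then a nonzero scalar. Now
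\[
\partial_\eta F\big|_{\eta=0}=
\begin{cases}
-\sum_s\sum_{i\in I_s}\mu_sG_{si}(\tau)&\text{under (I1)},\\[2pt]
-2\bar\rho_T\,\tau\sum_s\sum_{i\in I_s}\mu_s\ip{u}{x_i}G_{si}(\tau)&\text{under (I2)},
\end{cases}
\]
where the second line uses that the output is linear in $a_j$. Neither expression vanishes identically in $\tau$.

A nonzero real analytic function has a null zero set. Fubini's theorem and a finite union over patterns, neurons, signs and batches finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:silent}}

We apply the net theorem with $\delta=1/(3n)$ to the intersections of $P$ with halfspaces.

\emph{Part (a).} Let $x\in\mathcal S$ be at distance more than $\epsilon$ from $X$, and let $\pi$ project onto $V=x^\perp$. The vectors $f_l=\pi x_l/\|x_l-x\|$ have norm at most one, and
\[
\ip{v(x)}{f_l}=-\beta\|x_l-x\|/2\le-\beta\epsilon/2 .
\]
Write $w=w_\parallel x+w'$. Suppose $w'$ lies in the event of Lemma~\ref{lem:mass} and $w_\parallel\in(0,\epsilon]$. Then $w\in P$ and $\ip{w}{x}>0$. This has probability at least $(\epsilon/5)\,n^{-C/(\beta\epsilon)^2}$. The net theorem gives $R(x)>0$ for all such $x$ at once.

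\emph{Part (b).} Let $x$ satisfy the hypothesis, with $b=\|x_\perp\|>\epsilon$. Apply Lemma~\ref{lem:mass} in $V=x_i^\perp$, with $f_0=x_\perp/b$, with $f_l$ the projections of the other samples, with the vector $v+\gamma f_0/2$, and with $\nu=\gamma/2$. Write $w=w_\parallel x_i+w'$. Suppose $w'$ lies in the event of the lemma and $w_\parallel\in[-b/2,0]$. Since $b\le2$, we get $w\in P$. Since $\|x\|\le2$, we get $\ip{w}{x}>2b-b=b$. This has probability at least $(\epsilon/10)\,n^{-C/\gamma^2}$. The net theorem gives $R(x)>b$ for all such $i,v,x$ at once. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

In this proof a dataset is a $\gamma$-separated set of at most $n$ points. For datasets $X,X'$ and $x\in X$, let
\[
E(x,X,X')=\big\{w\in x^\perp:\ \ip{w}{y}\le-1\text{ for }y\in X\setminus\{x\},\quad \ip{w}{y}<0\text{ for }y\in X'\big\}.
\]
Let $q=n^{-C/\gamma^4}$ be the bound of Lemma~\ref{lem:mass} for $\nu=\gamma^2/4$. We say that the neurons \emph{fit} $X$ if two conditions hold.
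\begin{itemize}
\item[(F1)] Any $d$ neurons in the interior of $P(X)$ are linearly independent.
\item[(F2)] Every set $E(x,X,X')$ of Gaussian measure at least $q$ in $x^\perp$ contains at least $d$ neurons.
\end{itemize}
The map $\mathrm{Dec}$ returns a dataset that the neurons fit, if there is one.

\paragraph{Step 1: the neurons fit at most one dataset.}
Suppose they fit both $X$ and $X'\ne X$. Choose $x$ in the symmetric difference with $\ip{u}{x}$ smallest. By symmetry we may assume $x\in X$. For $y\in X'\setminus X$ we have $\ip{u}{y}\ge\ip{u}{x}$, and hence
\[
\ip{v(x)}{y}\le-\ip{u}{x}\big(1-\ip{x}{y}\big)\le-\gamma\|x-y\|^2/2<0 .
\]
Let $\pi$ project onto $x^\perp$. We apply Lemma~\ref{lem:mass} with $v(x)$ and $\nu=\gamma^2/4$ to the following vectors. For $y\in X\setminus\{x\}$ take $\pi y$. For $y\in X'\setminus X$ with $\|x-y\|\ge\gamma/2$ take $\pi y/\|x-y\|$. At most one $y\in X'\setminus X$ is closer to $x$ than $\gamma/2$, and for it take $f_0=-\pi y/\|\pi y\|$.

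It follows that $E(x,X,X')$ has measure at least $q$. By (F2) for $X$, it contains $d$ neurons. They lie in the hyperplane $x^\perp$ and in the interior of $P(X')$. This contradicts (F1) for $X'$.

\paragraph{Step 2: the neurons fit $X$ at all times $t\ge t_0$.}
The velocity $\dot w_j$ vanishes in the interior of $P$. If $w_j(t)$ lies there, then the set of times at which $w_j$ equals $w_j(t)$ is open and closed, so $w_j(t)=w_j(0)$. Any $d$ initial neurons are almost surely linearly independent, which proves (F1).

For (F2), let $t_1=\min\{t_0,\,1/(10n(n+m_2)\Lambda^3)\}$. We first show that $(z,\phi)$ stays in the ball of radius $1/\Lambda$ until time $t_1$. Let $\Theta_j=\big(a_j,(\ip{w_j}{x_i})_i\big)$. By Chebyshev's inequality, $m^{-1}\sum_j\|\Theta_j(0)\|^2\le2(n+m_2)$ except with probability $2/m$. While $(z,\phi)$ is in the ball and $t\le t_1$, equation \eqref{eq:flow} gives $\|\dot\Theta_j\|\le\omega n\Lambda\|\Theta_j\|$. Hence $\|\Theta_j(t)\|\le2\|\Theta_j(0)\|$ and
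\[
\|\dot z\|+\|\dot\phi\|\le\frac1{\omega m}\sum_j\|\Theta_j\|\|\dot\Theta_j\|+\Lambda\le9n(n+m_2)\Lambda .
\]
At this speed the ball cannot be left by time $t_1$.

Let $\tau=\omega t_1/(4\Lambda)$, and let $\pi_i$ project onto $x_i^\perp$. For a set $E=E(x_i,X,X')$ of measure at least $q$ and a unit vector $e\in\R^{m_2}$, define
\[
A(i,E,e)=\big\{(w,a):\ 0<\ip{w}{x_i}\le\tau,\ \ \pi_iw\in E,\ \ \ip{a}{e}\ge1,\ \ \|a\|\le4\sqrt{m_2}\big\}.
\]
The conditions on $a$ have probability at least $\Psi(1)-1/16>0.09$, so this set has measure at least $c\tau q$. For fixed $i$, these sets are intersections of one fixed set with at most $n+1$ halfspaces in $\R^{d+m_2}$. Split the neurons into $d$ blocks, and apply the net theorem to each block and each $i$ with $\delta=1/(2n^2d)$. The assumed width suffices because $\tau\ge t_1/(4\Lambda\sqrt m)$. Thus, except with probability $1/(2n)$, every $A(i,E,e)$ contains at least $d$ initial neurons.

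Take $e=\Delta_i(0)/\|\Delta_i(0)\|$, and let neuron $j$ start in $A(i,E,e)$. Consider the longest initial subinterval of $[0,t_1]$ on which $0<\ip{w_j}{x_i}<1$ and all its other preactivations are negative. On this interval $\pi_iw_j$ is constant and $\|\dot a_j\|\le\Lambda$. Therefore
\[
\ip{a_j(t)}{\Delta_i(t)}\ge\|\Delta_i(0)\|-4\sqrt{m_2}\,\|\Delta_i(t)-\Delta_i(0)\|-\Lambda^2t_1\ge\frac1{4\Lambda}.
\]
So $\ip{w_j}{x_i}$ decreases at rate at least $\omega/(4\Lambda)$, while the other preactivations stay at most $-1+\tau<0$. By time $t_1$ the neuron reaches $\pi_iw_j(0)\in E\subseteq P$, and it stays there. This proves (F2) for all $t\ge t_0$. The total failure probability is at most $2/m+1/(2n)\le1/n$. \qed

\section{Proofs for the Facet Peeling Algorithm}\label{app:alg}

\subsection{Preliminaries}

Norms of tensors are Frobenius norms. The choice of parameters gives
\[
\kappa=e^{-\gamma^2B^2/100},\qquad e^{2B^2/r}=1/\kappa,\qquad
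\max\{n,K,r^{K+1}\}\le1/\kappa\le e^{B^2/100},\qquad \gamma B\ge3\sqrt{2K+1}.
\]
Moreover $B^2=O(\gamma^{-4}\log^2(2/\gamma)\log n)$, so $e^{B^2}\le n^{C/\gamma^5}$.

We use standard facts about Hermite polynomials \citep[Chapters~9 and~11]{odonnell2014}. For $\|A\|\le1$, the polynomial $\ip{A}{H_k(g)}$ has $L^2$ norm at most one. By hypercontractivity its $L^r$ norm is at most $r^{k/2}$. H\"older's inequality then shows that, whenever $|f|\le1$ and $\Pr(f\ne0)\le q$,
\begin{equation}\label{eq:level}
\|\E[fH_k]\|\le\sqrt q,\qquad\text{and}\qquad
\|\E[fH_k]\|\le r^{k/2}q^{1-1/r}\le\kappa^{-2}q\quad\text{if }k\le2K+1,\ q\ge e^{-2B^2}.
\end{equation}
Wick's formula gives $\E|\ip{A}{(g+\mathrm ig')^{\otimes k}}|^2\le2^kk!$ for $\|A\|\le1$.

Let $t_i=B\ip{u}{x_i}\in[\gamma B,B]$. Let $F_i$ be the event $\ip{g}{x_i}>t_i$, and let $p_i=\Psi(t_i)\ge e^{-B^2}$. With $h_k$ the normalized univariate Hermite polynomial,
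\begin{equation}\label{eq:coef}
\E[\one_{F_i}H_k]=c_{ik}\,x_i^{\otimes k},\qquad c_{ik}=\E[\one\{G>t_i\}h_k(G)],\qquad p_i\le c_{ik}\le\kappa^{-2}p_i\quad(k\le2K+1).
\end{equation}
The upper bound follows from \eqref{eq:level}. For the lower bound, the monic polynomial $\sqrt{k!}\,h_k$ has all its roots in $[-2\sqrt k,2\sqrt k]$. Hence $h_k\ge k^{k/2}/\sqrt{k!}\ge1$ on $[3\sqrt k,\infty)$.

The analysis is by induction on the rounds. The \emph{invariant} is that $\widehat X=\{\hat x_i:i\in S\}$ for some index set $S$, with $\|\hat x_i-x_i\|\le\epsilon_0$. Put
\[
p=\max_{i\notin S}p_i,\qquad \delta=3n^3\kappa^{10}p,\qquad M_k^*=\sum_{i\notin S}c_{ik}x_i^{\otimes k}.
\]

\subsection{Moment estimates}

\begin{lemma}\label{lem:est}
Assume the invariant and condition on the past of the algorithm. With probability at least $1-e^{-B^2}$, a call $\Est_k(Q)$ made by Algorithm~\ref{alg} is within $\delta$ of $QM_k^*$ if some sample is not yet found, and within $3e^{-2B^2}$ of zero otherwise. For $k=2$ the error is measured in operator norm.
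\end{lemma}

\begin{proof}
Let $P_S=P(\{x_i:i\in S\})$. Define $\psi_1(g)=\one_{P_S}(g-Bu)-\one_P(g-Bu)$ and $\psi_0=\sum_{i\notin S}\one_{F_i}$, so that $M_k^*=\E[\psi_0H_k]$. There are four sources of error.

\emph{Overlaps.} Let $l\ne i$ and $\varrho=\ip{x_i}{x_l}$. Write $G=\ip{g}{x_i}$ and $\ip{g}{x_l}=\varrho G+\sqrt{1-\varrho^2}\,G'$, with $G'$ an independent standard Gaussian. Separation says that $t_l-\varrho t_i\ge\gamma B$. So on $F_i\cap F_l$, either $G-t_i>\gamma B/2$ or $G'>\gamma B/2$. Since $\Psi(t+y)\le\Psi(t)e^{-y^2/2}$ for $t,y\ge0$,
\[
\Pr(F_i\cap F_l)\le2p_i\,e^{-\gamma^2B^2/8}\le2\kappa^{12}p_i .
\]
We have $0\le\psi_0-\psi_1\le n$, and the difference vanishes unless some $F_i\cap F_l$ with $i\notin S$ and $l\ne i$ occurs. If all samples are found, it is zero. Otherwise \eqref{eq:level} with $q=2n^2\kappa^{12}p$ gives
\[
\|\E[(\psi_0-\psi_1)H_k]\|\le2n^3\kappa^{10}p .
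\]

\emph{Inexact facets.} A standard Gaussian vector has inner products of opposite signs with $x_i$ and $\hat x_i$ with probability equal to their angle divided by $\pi$. So the symmetric difference of $\widehat P$ and $P_S$ has standard Gaussian measure at most $n\epsilon_0$. By Cauchy--Schwarz, its measure under $N(-Bu,I_d)$ is at most $(n\epsilon_0e^{B^2})^{1/2}\le e^{-4B^2}$. By \eqref{eq:level}, $\|\E[(\psi-\psi_1)H_k]\|\le e^{-2B^2}$.

\emph{Truncation.} Without its indicator, $\chi$ is the density of $N(-Bu,I_d)$ with respect to $N(0,I_d)$. The mean of $\Est_k(Q)$ is therefore $Q\,\E[\psi\,\one\{\ip{u}{g}\ge-4B\}H_k]$. By \eqref{eq:level}, this is within $e^{-4B^2}$ of $QM_k$.

\emph{Sampling.} We have $\chi\le e^{5B^2}$. Bounding one factor $\chi$ and using the other to change the measure, each coordinate of $Y$ has second moment at most $2^ke^{5B^2}\le e^{6B^2}$. For $k\ne2$ there are at most $n^4$ coordinates, and we apply Chebyshev's inequality. For $k=2$ and a unit vector $f$, the variable $f^\top Yf$ has subexponential norm at most $CB^2e^{5B^2}$. There we apply Bernstein's inequality on a $1/4$-net of the sphere with at most $9^d$ points. In both cases, $m_0\ge d\,e^{CB^2}$ makes the deviation at most $e^{-2B^2}$ with probability at least $1-e^{-B^2}$.

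The last three errors total at most $3e^{-2B^2}$. If some sample is not yet found, this is at most $3\kappa^{100}p\le n^3\kappa^{10}p$.
\end{proof}

\subsection{Tensor search}

\begin{lemma}\label{lem:search}
Assume that the invariant holds, that some sample is not yet found, and that the estimates of the round satisfy the bounds of Lemma~\ref{lem:est}. With probability at least $1-1/(3n^2)$ over $z$, there is $i\notin S$ with $\|\tilde x-x_i\|\le\gamma/100$.
\end{lemma}

\begin{proof}
All indices in this proof lie outside $S$.

\emph{Step 1: compression.} Let $A=\sum_ic_if_if_i^\top$ with $c_i\ge p_i$, and let $\widehat A$ be symmetric with $\|\widehat A-A\|_{\mathrm{op}}\le\delta$. Since $A$ has rank at most $n$, all eigenvalues of $\widehat A$ after the $n$ largest are at most $\delta$. So $f^\top Af\le2\delta$ for every unit vector $f$ in the kernel of $\operatorname{Top}(\widehat A)$. It follows that
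\[
\|f_i\|^2-\|\operatorname{Top}(\widehat A)f_i\|^2\le2\delta/p_i .
\]
Let $L_{ik}=1-\|Q_kx_i^{\otimes k}\|^2$. We apply this bound with $f_i=x_i$, and then with $f_i=Q_kx_i^{\otimes k}\otimes Q_1x_i$. This gives $L_{i1}\le2\delta/p_i$ and $L_{i,k+1}\le L_{ik}+L_{i1}+2\delta/p_i$. Hence $L_{ik}\le4k\delta/p_i$.

\emph{Step 2: near-orthogonality.} For the analysis, embed the first two modes of $\widehat\cT$ in $(\R^d)^{\otimes K}$ by the isometry $Q_K^\top$. This does not change $\tilde x$. Let $c_i=c_{i,2K+1}$ and $c_*=\max_ic_i\ge p$. Projection onto the row space of $Q_K\otimes Q_K\otimes Q_1$ moves $x_i^{\otimes(2K+1)}$ by at most $(2L_{iK}+L_{i1})^{1/2}\le(12K\delta/p_i)^{1/2}$. By \eqref{eq:coef},
\[
\|\widehat\cT-M^*_{2K+1}\|\le\delta+n\kappa^{-2}\sqrt{12Kp\delta}\le9n^3K\kappa p\le\zeta c_*/2 .
\]
Let $Z$ be the matrix with columns $x_i^{\otimes K}$. Separation gives $|\ip{x_i}{x_l}|\le e^{-\gamma^2/2}$, so $\|Z^\top Z-I\|_{\mathrm{op}}\le\zeta/(4n)$. The columns $e_i$ of $Z(Z^\top Z)^{-1/2}$ are orthonormal and satisfy $\|e_i-x_i^{\otimes K}\|\le\zeta/(4n)$. Therefore
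\[
\|\widehat\cT-\cT\|\le\zeta c_*,\qquad \cT=\sum_ic_i\,e_i\otimes e_i\otimes x_i .
\]

\emph{Step 3: extraction.} Separation also gives $\|c_ix_i\pm c_lx_l\|\ge\gamma c_i$ for $l\ne i$. By Gaussian anticoncentration and Markov's inequality, the following hold for all $i$ and all $l\ne i$, except with probability $4n^2s=1/(3n^2)$:
\[
s\le|\ip{z}{x_i}|\le1/s,\qquad |\ip{z}{c_ix_i\pm c_lx_l}|\ge s\gamma c_i,\qquad
\|(\widehat\cT-\cT)(\cdot,\cdot,z)\|\le\zeta c_*/s .
\]
The nonzero eigenvalues of $N=\cT(\cdot,\cdot,z)$ are $c_i\ip{z}{x_i}$, with eigenvectors $e_i$. Let $i$ now index the one of largest absolute value. That value is at least $sc_*$, so $c_i\ge s^2c_*$. Every other eigenvalue is then smaller in absolute value by at least $\Gamma=s^3\gamma c_*$.

The perturbation of $N$ has norm at most $\Gamma'=\zeta c_*/s=\gamma s^2\Gamma$. The eigenvalue $\hat\lambda$ of $\hat e$ satisfies $|\hat\lambda|\ge c_i|\ip{z}{x_i}|-\Gamma'$ and $\|(N-\hat\lambda I)\hat e\|\le\Gamma'$. So the component of $\hat e$ orthogonal to $e_i$ has norm at most $\Gamma'/(\Gamma-\Gamma')\le2\gamma s^2$. Consequently
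\[
\|\widehat\cT(\hat e,\hat e,\cdot)-c_ix_i\|\le\zeta c_*+2c_*(2\gamma s^2)^2\le9\gamma^2s^2c_i .
\]
After normalization, $\|\tilde x-x_i\|\le18\gamma^2s^2\le\gamma/100$.
\end{proof}

\subsection{Convex refinement}

\begin{lemma}\label{lem:refine}
Assume the conclusion of Theorem~\ref{thm:silent}(b) for the reserved block, with accuracy $\epsilon_0/4$. If $\|\tilde x-x_i\|\le\gamma/100$, then the point $x$ found in Phase II satisfies $\big\|x/\|x\|-x_i\big\|\le\epsilon_0$.
\end{lemma}

\begin{proof}
The point $x^*=x_i/\ip{\tilde x}{x_i}$ is feasible and has $R(x^*)=0$. Put $f=x-x^*$, so that $\|f\|\le4$. Comparing the objective at $x$ and $x^*$ gives
\[
\ip{v(\tilde x)}{f}\ge-\epsilon',\qquad R(x)\le\epsilon' .
\]
Since $f\perp\tilde x$, we have $|\ip{f}{x_i}|\le\|f\|/100$, and so $\|f\|\le2\|x_\perp\|$. Also $\|v(\tilde x)-v(x_i)\|\le\gamma/50$. Therefore
\[
\ip{v(x_i)}{x}=\ip{v(x_i)}{f}\ge-\epsilon'-\tfrac{\gamma}{25}\|x_\perp\| .
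\]
Suppose $\|x_\perp\|>\epsilon_0/4$. Then the right side is at least $-\gamma\|x_\perp\|/2$. Theorem~\ref{thm:silent}(b) now gives $\|x_\perp\|\le\max\{\epsilon_0/4,\epsilon'\}=\epsilon_0/4$, a contradiction. So $\|f\|\le\epsilon_0/2$. The claim follows because $\|x^*\|\ge1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The algorithm makes at most $n(K+2)$ calls to $\Est$, each on a new block of neurons. These blocks and the reserved block contain at most $d\,n^{C/\gamma^5}\epsilon^{-1}\log(2/\epsilon)$ neurons in total. The reserved block fails with probability at most $1/(3n)$. The estimates add at most $n(K+2)e^{-B^2}\le1/(3n)$ to the failure probability, and the draws of $z$ add at most $1/(3n)$. Assume that none of these failures occurs.

The invariant holds at the start. If some sample is not yet found, then $\Est_0(1)\ge p-\delta>e^{-B^2}/2$, so the round is run. By Lemmas~\ref{lem:search} and~\ref{lem:refine}, it adds one new sample and preserves the invariant. If all samples are found, then either $|\widehat X|=n$ or $\Est_0(1)\le3e^{-2B^2}<e^{-B^2}/2$, and the algorithm stops.

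For the running time, the maps $Q_k$ are only ever applied to tensor powers. They are evaluated by the recursion
\[
Q_{k+1}f^{\otimes(k+1)}=U_k\big(Q_kf^{\otimes k}\otimes Q_1f\big),
\]
so one evaluation of $Y$ costs $O(nd+d^2+Kn^3+n^4)$. All eigenproblems have size at most $\max\{d,n^2\}$. The objective in Phase II is convex, with Lipschitz constant at most $1+5\max_j\|w_j\|/\epsilon'$. Projected subgradient descent therefore minimizes it in expected polynomial time.

The statement about trained networks follows from Lemma~\ref{lem:tag} and the reduction to \eqref{eq:view}. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Let $\beta=2\gamma$ and $x_i=\beta u+\sqrt{1-\beta^2}\,\xi_i$, with $u,\xi_1,\dots,\xi_n$ orthonormal. Then $\ip{v(x_i)}{x_l}=\beta^3-\beta\le-\gamma$, so $X$ is $\gamma$-separated. Fix $\xi_1,\dots,\xi_{n-1}$. Draw $\xi_n$ uniformly from a family of at least $e^{cd}$ admissible unit vectors at pairwise distance at least $1/2$. A reconstruction to accuracy $1/5$ determines $\xi_n$.

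If $w\in P$, then either $\ip{u}{w}<-\sqrt{\log n}/(2\beta)$, or $\ip{w}{\xi_i}\le\sqrt{\log n}$ for all $i$. For large $n$, each neuron is therefore silent with probability
\[
q\le n^{-1/(32\gamma^2)}+\big(1-\Psi(\sqrt{\log n})\big)^n\le2n^{-1/(32\gamma^2)} .
\]
The initial weights are independent of $\xi_n$. So the mutual information between $\xi_n$ and the input of the estimator is at most the entropy of $D$, which is at most $2m\sqrt q$. Fano's inequality requires this to be at least $cd$. \qed

\subsection{Finite precision}\label{app:precision}

Let $m$ be the number of neurons that the algorithm uses. Suppose that $D$ is known, but the direction of each silent neuron is perturbed arbitrarily by at most $\nu$. After resampling the norms, the attacker holds $w_j+e_j$ with $\|e_j\|\le\nu\|w_j\|$. The attacker runs Algorithm~\ref{alg} on $(w_j+e_j+\tau g_j)/\sqrt{1+\tau^2}$, where the $g_j$ are fresh standard Gaussian vectors.

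Setting all $e_j=0$ changes the law of this input by at most $\nu\sqrt{md}/\tau$ in total variation. The vectors $(w_j+\tau g_j)/\sqrt{1+\tau^2}$ for $j\le m$ are independent standard Gaussians, and their silent set equals $D$ except with probability $mn\tau$. With $\tau=1/(n^2m)$ and $\nu=\tau/(n\sqrt{md})$, the failure probability in Theorem~\ref{thm:main} increases by at most $2/n$. Rounding each weight to $O(\log m)$ significant bits achieves this value of $\nu$.

\end{document}
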